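# The Price of Decentralized Training in Cooperative Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative agents that must act independently are often trained with pooled data or communicating critics. Existing variance analyses give no reason for this practice, since they rank fully decentralized training first. We determine what communication during training is worth in sample complexity. Consider Dec-POMDPs with $N\ge2$ agents and at most $X$ local histories per agent, with the team size, horizon, action sets and accuracy fixed. Centralized training finds a near-optimal joint policy in $\Theta(X)$ episodes. We prove that without communication the optimal number is $\widetilde\Theta(X^{N-1})$. Thus two agents lose at most logarithmic factors, and each further agent costs a factor of $X$. For $N\ge3$, reaching the centralized rate requires $\widetilde\Omega(X)$ bits, which is essentially the centralized learner's entire data set. With a restricted policy class, the gap is exponential already for two agents. The lower bounds hold for all learning algorithms, and the upper bound holds for arbitrary dynamics and correlated observations.

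## 1 Introduction

In many applications of multi-agent reinforcement learning (MARL), each deployed agent must act on its own observations. The designer still chooses what the agents share while they learn. Centralized Training and Decentralized Execution (CTDE) pools all experience. Decentralized Training and Decentralized Execution (DTDE) pools none. Between them lies the setting of Decentralized Communicating Critics and Decentralized Actors (DCCDA), in which agents exchange messages during training only.

These settings have been compared through the variance of policy gradients computed from exact critics. Lyu et al. [2] showed that CTDE has at least the variance of DTDE. Zhu, Dastani and Wang [1] showed that, in their communication models, DCCDA has at least the variance of CTDE. Taken at face value, this ordering says that sharing information can only hurt. But variance is a proxy for the number of episodes needed to learn a good policy, and a comparison of three particular estimators does not determine that number. How many episodes can communication save, and how much communication is needed to save them?

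We study these questions over all algorithms. Let $X$ bound the number of local histories of one agent, and fix the other parameters.

| Training | Optimal number of episodes |
|---|---|
| Centralized (standard) | $\Theta(X)$ |
| No communication | $\widetilde\Theta(X^{N-1})$ |
| $C\le X$ bits in total | $\Omega\big(X^{N-1}/(C+1)^{N-2}\big)$ |

Both directions must deal with the fact that the shared reward is itself a channel. The lower bound has to exclude every adaptive way of signaling through it. For the upper bound, agents who know nothing about the environment have to discover a signaling scheme, although no one of them sees the joint observation. We give a normalized power method that does this at the optimal cost in $X$, up to logarithms. To our knowledge, these are the first matching bounds on the cost of learning a near-optimal Dec-POMDP policy without communication.

## 2 Related Works

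**Centralized and Decentralized Training.** Peshkin et al. [3] observed that local gradient updates reproduce the joint gradient update, and independent learners are often competitive in experiments [4]. The analyses in [1, 2, 5] concern gradient variance at a fixed policy. Sample complexity results for cooperative and potential games mostly target Nash equilibria [6]. This includes recent work on few communication rounds [7] and on independent learning under partial observability with decoupled dynamics [8]. An equilibrium can be far from the team optimum, which is our target. Foster et al. [9] prove hardness of independent no-regret learning in general-sum Markov games. Our agents share one reward and may follow any agreed protocol.

**Techniques from Bandits and Estimation.** The centralized upper bound is the trajectory-reuse argument of Kearns et al. [10]. Signaling through rewards is familiar from multiplayer bandits [11], where collisions provide a channel known in advance. Hadar et al. [12] study the communication needed to estimate a correlation between two parties' data.

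Our hard instance is a planted rank-one tensor [13]. The exponent "order minus one" is known for particular methods on related problems, such as online stochastic gradient descent [14]. Here it binds every decentralized algorithm. Dudeja and Hsu [15] prove communication bounds for tensor problems in which machines hold complete samples. Our truncated likelihood argument follows an idea used for adaptive queries and bandits [16, 17], with a separate reference measure for each agent.

The upper bound draws on the noisy power method [18] and on diagonal certificates for the cut norm, which are dual to the relaxation in [19]. Its running-maximum normalization resembles AMSGrad [20].

## 3 Preliminaries

### 3.1 Multi-Agent Reinforcement Learning

We consider a Dec-POMDP with $N\ge2$ agents, horizon $H$, and $A\ge2$ actions per agent. The hidden state space, transitions, observation law and reward law are arbitrary and unknown. At step $h$, agent $i$ has the local history
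$$\tau_{i,h}=(o_{i,1},a_{i,1},\dots,o_{i,h}).$$
Its possible histories, over all steps, lie in a known set of size at most $X$, where $X\ge2$. At the end of an episode, every agent sees the team return $R\in[0,1]$.

A policy $\pi_i$ maps local histories to action distributions. A joint policy $\pi=(\pi_1,\dots,\pi_N)$ has value $J(\pi)=\mathbb E_\pi R$. It is *$\varepsilon$-optimal* if $J(\pi)\ge\max_{\pi'}J(\pi')-\varepsilon$, where the maximum is over joint policies of this decentralized form.

### 3.2 Training under Different Settings

A *protocol* runs for $n$ episodes, after which each agent outputs its own policy. An agent may use its own past observations and actions, all past returns, all messages, and private and public coins. Memory and computation are unrestricted.

**Training under DCCDA.** Agents may broadcast at most $C$ bits in total, during or between episodes. Public information determines who speaks and when, so silence carries no information. This includes every method whose critics exchange $C$ bits.

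**Training under DTDE.** This is the case $C=0$. We call such protocols *silent*.

**Training under CTDE.** This is the case $C=\infty$.

Let $n^*(C)$ be the least $n$ for which some protocol outputs an $\varepsilon$-optimal policy with probability at least $2/3$ in every Dec-POMDP with parameters $N,A,H,X$. Tildes hide powers of $\log(X/\varepsilon)$.

## 4 Methods

We first bound what any protocol can achieve. We then construct a silent protocol that attains the optimal exponent.

### 4.1 Sample Complexity Analysis

**Tabular Policies.** The hard instances have one step and actions $a_i\in\{\pm1\}$. The observations $o_i$ are independent and uniform on $[X]$. For unknown $u_1,\dots,u_N\in\{\pm1\}^X$, the return is Bernoulli with mean
$$\frac12+\frac\lambda2\prod_{i=1}^N a_i\,u_i(o_i),\qquad \lambda=4\varepsilon. \tag{1}$$

**Theorem 1.** *Let $0<\varepsilon<1/4$ and $X\ge161N(C+N)$. Any $C$-bit protocol that finds an $\varepsilon$-optimal policy with probability at least $2/3$ on every instance (1) uses*
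$$n\ \ge\ \frac{C+N}{322\,\varepsilon^2}\left(\frac{X}{2N(C+N)}\right)^{N-1}$$
*episodes. Centralized training solves the same instances in $O(NX/\varepsilon^2)$ episodes, with an absolute constant.*

**Proof Sketch** (full proof in Appendix A.1). The signal visible to one agent is the product of the other agents' correlations with their hidden vectors. We switch the signal off once any agent has accumulated too much correlation. In the modified process, each agent's view is close to pure noise. An agent that sees only noise has correlations of order $X^{-1/2}$, so the switch is rarely triggered. The resulting success probability is small enough to sum over all $2^C$ message transcripts.

For $C=0$ and $X=161N^2$, the two costs are $\Omega(80^N/\varepsilon^2)$ and $O(N^3/\varepsilon^2)$. So the gap can be exponential in the team size.

**Restricted Policy Classes.** With large observation spaces, one usually competes with a given policy class. Communication then matters even for two agents.

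**Theorem 2.** *Let $N=A=2$, $H=1$ and $0<\varepsilon<1/4$, with arbitrary finite observation spaces. Give each agent a known class of $K\ge256$ policies, and require a value within $\varepsilon$ of the best pair. Centralized training needs $O(\varepsilon^{-2}\log K)$ episodes. The optimal worst-case number for silent protocols lies between $\Omega(\varepsilon^{-2}K)$ and $O(\varepsilon^{-2}K\log K)$.*

**Proof Sketch** (full proof in Appendix A.2). For the lower bound, take the $u_i$ in (1) to be parity functions. For the upper bound, one agent enumerates its class while the other learns a best response.

These gaps are consistent with the variance ordering of [1, 2]. A gradient describes unilateral changes to the current policy, and local data suffice to evaluate those. A pooled episode can also be reweighted to evaluate simultaneous changes by all agents.

### 4.2 Signaling Through the Return

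**Theorem 3.** *For fixed $N,A,H$, there is a silent protocol that finds an $\varepsilon$-optimal policy in every Dec-POMDP, with probability at least $2/3$, using*
$$\widetilde O\big(X^{N-1}/\varepsilon^4\big)$$
*episodes. It needs no public coins.*

**Proof Sketch** (full proof in Appendix B). Expand $J$ around uniform play into multilinear forms, each involving a subset of the agents. Suppose a form has norm at least a constant times $\varepsilon$. If all but two of its agents choose their arguments at random, the remaining bilinear form has norm at least $\delta\asymp\varepsilon X^{-(N-2)/2}$ with constant probability.

The main step shows that the two remaining agents can find arguments of value $\widetilde\Omega(\delta)$ in $\widetilde O(X/\delta^2)$ episodes. Ordinary power iteration is inadequate for this. With correlated observations it can concentrate on a few histories, whose effect on the return is too weak. We instead divide each coordinate by a locally computed running maximum. Because these normalizers never decrease, a log-convexity inequality shows that they must grow large enough to certify an upper bound on the form. Their growth exhibits the required arguments.

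Any agent in the form can now broadcast a bit in $\widetilde O(\delta^{-2})$ episodes by changing the sign of its argument. Agents that belong to no large form have little effect on $J$ and play uniformly. The others broadcast $O(X/\varepsilon^2)$ local histories and run the centralized learner.

**Corollary 1.** *Fix $N,A\ge2$, $H\ge1$ and $0<\varepsilon<1/4$. As $X\to\infty$,*
$$n^*(\infty)=\Theta(X),\qquad n^*(0)=\widetilde\Theta(X^{N-1}),$$
*and $n^*(C)=\Omega(X^{N-1}/(C+1)^{N-2})$ for $C\le X$. A budget of $O(X\log X)$ bits attains the centralized rate. For $N\ge3$, a protocol using $\widetilde O(X)$ episodes needs $\widetilde\Omega(X)$ bits.*

The proof is in Appendix C.

## 5 Conclusions

In the worst case over tabular Dec-POMDPs, communication during training saves a factor of $\widetilde\Theta(X^{N-2})$ in episodes. For three or more agents, no choice of critic, baseline or message encoder can recover the centralized rate with substantially fewer bits than the raw data contain.

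Two quantitative questions remain open. Our bounds for silent tabular learning differ in their dependence on accuracy, $\varepsilon^{-2}$ against $\varepsilon^{-4}$. We also do not know whether Theorem 1 is tight for $1\ll C\ll X$.

The results are statistical. The constants in Theorem 3 are exponential in $NH$, and its last step, like the centralized learner, uses exhaustive search. The protocol also offers no privacy, because it transmits local histories through the return.

# Appendix

Besides the Hoeffding and Chernoff bounds, the proofs use the following notation and facts.

- $\mathbb E_0$ is expectation when all agents play uniformly.
- $\rho_i=\prod_{h=1}^H A\,\pi_i(a_{i,h}\mid\tau_{i,h})$. The law of an episode under $\pi$ has density $\prod_i\rho_i$ relative to uniform play.
- *Hypercontractivity* [21, Chapter 9]: a polynomial $Z$ of degree at most $d$ in independent uniform signs satisfies $\|Z\|_q\le(q-1)^{d/2}\|Z\|_2$ for $q\ge2$.
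- *Paley–Zygmund*: $\Pr(Z^2\ge\frac14\mathbb EZ^2)\ge\frac9{16}(\mathbb EZ^2)^2/\mathbb EZ^4$.

## A Proofs of the Lower Bounds

In instance (1), identify a policy with its mean action $f\in[-1,1]^X$, and write $\langle f,u\rangle=X^{-1}\sum_xf(x)u(x)$. Then
$$J=\frac12+\frac\lambda2\prod_i\langle f_i,u_i\rangle .$$
The optimum is $(1+\lambda)/2$. Hence an $\varepsilon$-optimal output satisfies $|\langle f_1,u_1\rangle|\ge1/2$. Call this event $\mathcal E$.

**Lemma 1.** *Let $k=N-1$ and $p\ge1$. Draw $u_1,\dots,u_N$ independently from a distribution such that*
$$\big(\mathbb E|\langle f,u_i\rangle|^{2kp}\big)^{1/p}\le\mu\qquad\text{for every }f\in[-1,1]^X.$$
*Every silent protocol with $n$ episodes satisfies*
$$\Pr(\mathcal E)\le e^{p/2}\Big[N\big(n\lambda^2\mu/p\big)^{p/2}+\big(4^k\mu\big)^{p/2}\Big].$$

*Proof of Lemma 1.* Condition on all coins, so that the protocol is deterministic. In this proof $t$ indexes episodes, and $r_t=2R_t-1$. Agent $j$'s rule $f_{j,t}\in\{\pm1\}^X$ is determined by its earlier observations and the earlier returns. Define
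$$b_{j,t}=\langle f_{j,t},u_j\rangle,\qquad Y_{j,t}=\lambda^2\sum_{s\le t}b_{j,s}^{2k}.$$
Let $T$ be the first $t$ with $\max_jY_{j,t}>p$, or $\infty$ if there is none. Given $u$, the event $\{T\le t\}$ is determined before episode $t$.

Let $P'$ be the law of the process in which the returns of episodes $t\ge T$ are replaced by independent fair bits. It agrees with the true process before episode $T$, so
$$\Pr(\mathcal E)\le P'(\mathcal E)+\sum_iP'(Y_{i,n}>p). \tag{2}$$

Fix an agent $i$. Generate $P'$ by drawing $u$ first and then, in each episode, drawing $o_{i,t}$, then $r_t$, then the other observations. Each variable is drawn from its conditional law given everything before it. The conditional mean of $r_t$ is
$$\beta_t=\lambda\,\mathbf 1\{t<T\}\,f_{i,t}(o_{i,t})\,u_i(o_{i,t})\prod_{j\ne i}b_{j,t}.$$
By the arithmetic–geometric mean inequality, every path satisfies
$$\sum_{t\le n}\beta_t^2\le\frac{\lambda^2}{k}\sum_{j\ne i}\ \sum_{t\le n,\ t<T}b_{j,t}^{2k}\le p. \tag{3}$$

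Define $Q_i$ by the same sequence of conditional laws, except that every $r_t$ is a fair sign. This is well defined because $\lambda<1$. The likelihood ratio is
$$\Lambda=\frac{dP'}{dQ_i}=\prod_{t\le n}(1+\beta_tr_t).$$
The process $\prod_{s\le t}(1+\beta_sr_s)^2/(1+\beta_s^2)$ is a $Q_i$-martingale of mean one. With (3), this gives $\mathbb E_{Q_i}\Lambda^2\le e^p$. By Cauchy–Schwarz, every event $\mathcal B$ satisfies
$$P'(\mathcal B)\le e^{p/2}Q_i(\mathcal B)^{1/2}. \tag{4}$$

Under $Q_i$, agent $i$'s observations and the returns are jointly independent of $u$. So are its rules and its output. Minkowski's inequality gives $\|Y_{i,n}\|_{L^p(Q_i)}\le n\lambda^2\mu$. By Markov's inequality,
$$Q_i(Y_{i,n}>p)\le(n\lambda^2\mu/p)^p,\qquad Q_1(\mathcal E)\le(4^k\mu)^p.$$
Substituting these bounds into (4) and then (2) proves the lemma. ∎

### A.1 Proof of Theorem 1

Draw the $u_i$ uniformly, and put $p=C+N$. Since $\mathbb E\langle f,u_i\rangle^2\le1/X$, hypercontractivity allows
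$$\mu=(2kp/X)^k.$$
The assumption on $X$ gives $4^k\mu\le8/161<e^{-3}$. If $n$ is below the claimed bound, then also $n\lambda^2\mu/p\le16/322<e^{-3}$. By Lemma 1, every silent protocol then has $\Pr(\mathcal E)\le(N+1)e^{-p}$.

Now take a $C$-bit protocol and pad its transcript to length $C$. For each $w\in\{0,1\}^C$, define a silent protocol in which the agents act as if the successive broadcast bits were those of $w$. An agent whose data are inconsistent with $w$ acts arbitrarily.

Run all these protocols with the same coins and environment randomness as the original. The one indexed by the true transcript reproduces the original run. Hence the original protocol has
$$\Pr(\mathcal E)\le2^C(N+1)e^{-C-N}\le(N+1)e^{-N}<2/3.$$
It therefore fails the required guarantee on some instance.

For the centralized bound, play uniformly. For each of the $2^{NX}$ deterministic joint policies $f$, the statistic $(2R-1)\prod_ia_if_i(o_i)$ lies in $[-1,1]$ and has mean $2J(f)-1$. By Hoeffding's inequality and a union bound, $O(NX/\varepsilon^2)$ episodes estimate all values within $\varepsilon/2$ with probability at least $2/3$. Output the empirical maximizer. ∎

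### A.2 Proof of Theorem 2

*Lower bound.* Rounding down, assume that $K=2^d\ge256$. Let observations be uniform on $\{\pm1\}^d$, and let each policy class consist of the $K$ parity functions. Draw $u_1,u_2$ uniformly from this class.

Parseval's identity gives $\mathbb E\langle f,u_i\rangle^2\le1/K$. Apply Lemma 1 with $k=p=1$ and $\mu=1/K$. If $n\le K/(1024\varepsilon^2)$, then
$$\Pr(\mathcal E)\le e^{1/2}\left(\tfrac28+\tfrac18\right)<\tfrac23.$$

*Upper bounds.* A centralized learner plays uniformly and estimates all $K^2$ values using $R\rho_1\rho_2\in[0,4]$. This takes $O(\varepsilon^{-2}\log K)$ episodes.

In the silent protocol, agent 1 goes through its $K$ policies in order. For each one, agent 2 plays uniformly for $O(\varepsilon^{-2}\log K)$ episodes and uses $R\rho_2$ to select a response within $\varepsilon/2$ of the best in its class. The resulting pair is played for another $O(\varepsilon^{-2}\log K)$ episodes, which estimates its value within $\varepsilon/4$. All these guarantees hold together with probability at least $2/3$.

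Both agents see the same returns, so they can select the same empirically best pair. Its total loss is at most $\varepsilon$. ∎

## B Proof of the Upper Bound without Communication

Constants in this section may depend on $N,A,H$. We may assume $\varepsilon<1$.

### B.1 Multilinear Forms and Probes

For an action $\alpha$, let $\chi_\alpha(a)=\mathbf 1\{a=\alpha\}-1/A$. A *pattern* $\omega$ consists of a nonempty set $U$ of agents, together with a step $h_i$ and an action $\alpha_i$ for each $i\in U$. There are fewer than $(1+HA)^N$ patterns. Define
$$F_\omega\big((f_i)_{i\in U}\big)=\mathbb E_0\Big[R\prod_{i\in U}f_i(\tau_{i,h_i})\,\chi_{\alpha_i}(a_{i,h_i})\Big].$$
Let $\|F_\omega\|$ be its maximum over functions $f_i$ with values in $[-1,1]$. Call $\omega$ *large* if
$$\|F_\omega\|\ge\eta:=\frac{\varepsilon}{2A^{HN}(1+HA)^N}.$$

**Lemma 2.** *Suppose a set $W$ contains every agent of every large pattern. Replacing the policies of all agents outside $W$ by uniform play changes the value of any joint policy by at most $\varepsilon/2$.*

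*Proof of Lemma 2.* We have $A\pi_i(a\mid\tau)-1=\sum_\alpha A\pi_i(\alpha\mid\tau)\chi_\alpha(a)$. Telescoping the product that defines $\rho_i$ gives
$$\rho_i=1+A^H\sum_{h,\alpha}f_{i,h,\alpha}(\tau_{i,h})\,\chi_\alpha(a_{i,h}),$$
where
$$f_{i,h,\alpha}(\tau_{i,h})=A^{h-H}\,\pi_i(\alpha\mid\tau_{i,h})\prod_{h'<h}\pi_i(a_{i,h'}\mid\tau_{i,h'})\in[0,1].$$
Expand $J=\mathbb E_0[R\prod_i\rho_i]$. Apart from the constant term, there is one term per pattern, of absolute value at most $A^{HN}\|F_\omega\|$. Setting $\rho_i=1$ outside $W$ deletes the terms with $U\not\subseteq W$. None of these patterns is large, so the deleted terms sum to at most $\varepsilon/2$ in absolute value. ∎

Fix a pattern, and suppose each $i\in U$ privately holds a function $f_i$ with values in $[-1,1]$. For a sign $s_i$, consider the policy that is uniform except at step $h_i$, where it chooses $a$ with probability
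$$\frac{1+s_if_i(\tau)\chi_{\alpha_i}(a)}{A}.$$
Its likelihood ratio is $1+s_if_i\chi_{\alpha_i}$. Agents outside $U$ play uniformly. We use two experiments, each on a fixed schedule.

**Public probe.** Play one episode for each $s\in\{\pm1\}^U$, and average $R\prod_{i\in U}s_i$. The result lies in $[-1,1]$, has mean $F_\omega(f)$, and is known to every agent.

**Private probe for agent $i$.** Agent $i$ plays uniformly, while the others run through all $s\in\{\pm1\}^{U\setminus\{i\}}$. Agent $i$ averages the vectors
$$R\,\chi_{\alpha_i}(a_{i,h_i})\Big(\prod_{j\in U\setminus\{i\}}s_j\Big)\,e_{\tau_{i,h_i}},$$
where $e_x$ is a standard basis vector. The average $G$ has mean equal to the coefficient vector of the linear form $F_\omega(\cdot,f_{-i})$.

Averaged over the signs, the episode law in a private probe is that of uniform play. Let $p_x$ be the probability of history $x$ under uniform play. Then for every vector $z$, using Jensen's inequality for the second bound,
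$$|z^\top G|\le\|z\|_\infty,\qquad \mathbb E(z^\top G)^2\le\sum_xp_xz_x^2. \tag{5}$$

### B.2 The Normalized Power Method

For a positive diagonal matrix $D$, write $\|y\|_D^2=y^\top Dy$. The next lemma explains why the normalizers should be monotone.

**Lemma 3.** *Let $S$ be symmetric, and let $0\prec D_1\preceq\dots\preceq D_L$ be diagonal, with $L\ge2$. Put $\kappa=\|D_L^{-1/2}SD_L^{-1/2}\|_{\mathrm{op}}$. There is a vector $y_L$ with $\|y_L\|_{D_L}=1$ such that the backward recursion $y_s=D_s^{-1}Sy_{s+1}$ gives*
$$\|y_1\|_{D_1}\ge\kappa^{L-1}.$$

*Proof of Lemma 3.* Assume $\kappa>0$, since otherwise there is nothing to prove. Choose a normalized $y_L$ with $Sy_L=\pm\kappa D_Ly_L$, and put $\ell_s=\|y_s\|_{D_s}$. Then
$$\ell_{L-1}^2=(Sy_L)^\top D_{L-1}^{-1}Sy_L\ge(Sy_L)^\top D_L^{-1}Sy_L=\kappa^2.$$
For $2\le s\le L-1$, symmetry, Cauchy–Schwarz and monotonicity give
$$\ell_s^2=y_s^\top Sy_{s+1}=y_{s-1}^\top D_{s-1}y_{s+1}\le\ell_{s-1}\|y_{s+1}\|_{D_{s-1}}\le\ell_{s-1}\ell_{s+1}.$$
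By backward induction, every ratio $\ell_{s-1}/\ell_s$ is at least $\kappa$. ∎

Now fix two agents $i,j\in U$ and the functions held by the other members of $U$. The form becomes $f_i^\top Mf_j$ for an unknown matrix $M$. Let $\|M\|$ be its maximum over vectors with entries in $[-1,1]$.

**Lemma 4.** *Let $0<\delta\le1$ and $L=\lceil c_1\log(X/\delta)\rceil$, where $c_1$ is a sufficiently large absolute constant. A silent procedure with $\widetilde O(X/\delta^2)$ episodes produces a list of $2L^2$ pairs $(f_i,f_j)$ with entries in $[-1,1]$, each agent holding its own half. If $\|M\|\ge\delta$, then with probability at least $1/2$ some pair satisfies*
$$f_i^\top Mf_j\ge\frac{\delta}{8L^3}.$$

*Proof of Lemma 4.* Let $V$ be the disjoint union of the two agents' history sets at steps $h_i$ and $h_j$, so that $|V|\le2X$. Put
$$S=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad m=\left\lceil\frac{192XL^8}{\delta^2}\right\rceil.$$
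For large $c_1$ we have $4^{L-1}\ge2m$. Each agent stores its own coordinates of every vector in $\mathbb R^V$.

***Step 1: noisy multiplication.*** From $O(X\log X)$ uniform episodes, the agents compute empirical frequencies $\hat p_x$ and set $q_x=2\hat p_x+1/X$. Always $q_x\ge1/X$ and $\sum_xq_x\le6$. Chernoff's bound for the histories with $p_x\ge1/X$ shows that, with probability at least $3/4$, we have $q_x\ge p_x$ for all $x$. Condition on such a $q$, and define the norm
$$\sigma(z)=\Big(\frac1m\sum_xq_xz_x^2\Big)^{1/2}.$$

Given $v\in[-1,1]^V$, each of the two agents averages $m$ private probes while the other uses its half of $v$. It then adds independent Gaussian noise of variance $q_x/m$ to each coordinate $x$. The result is $Sv+\zeta$. Conditionally on the past, $\zeta$ has mean zero, and for every fixed $z$,
$$\mathbb E(z^\top\zeta)^2\ge\sigma(z)^2,\qquad 
\mathbb Ee^{z^\top\zeta}\le e^{2\sigma(z)^2}\ \text{ if }\sigma(z)\le\tfrac12. \tag{6}$$

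The first inequality comes from the Gaussian noise. For the second, (5) shows that each centered probe contributes at most
$$2\|z\|_\infty/m\le2\sqrt{X/m}\,\sigma(z)\le1$$
in absolute value, and that the variances of these contributions sum to at most $\sigma(z)^2$. Apply $e^a\le1+a+a^2$ for $|a|\le1$, and multiply by the Gaussian factor $e^{\sigma(z)^2/2}$.

***Step 2: the procedure.*** Start with the diagonal matrix $D_0=0$. In stage $t=1,\dots,L$, do the following.

1. Run $L$ fresh independent chains. Each starts at $v_0=0$ and computes
$$g_s=Sv_{s-1}+\zeta_s\quad(s\le t),\qquad v_s=\operatorname{clip}(D_s^{-1}g_s)\quad(s<t),$$
where clipping is coordinatewise to $[-1,1]$.
2. Set
$$D_t(x)=\max\Big\{D_{t-1}(x),\ 2L\max_{\text{chains}}|g_t(x)|\Big\}.$$
3. For each chain, record $v=v_{t-1}$ and $w=\operatorname{sign}(g_t)$. Add the pairs $(w|_i,v|_j)$ and $(v|_i,w|_j)$ to the list.

Apart from the noisy multiplications, all operations are coordinatewise, so no messages are needed. The matrices $D_1,\dots,D_L$ are almost surely positive. There are at most $L^3$ multiplications, which take $\widetilde O(X/\delta^2)$ episodes.

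***Step 3: clipping is unlikely.*** Condition on the stages before $t$. This fixes $D_1,\dots,D_{t-1}$. For $s\le r\le t$, put
$$B_{r,s}=(SD_{r-1}^{-1})\cdots(SD_s^{-1}),\qquad B_{r,r}=I.$$
Using the actual noise vectors of a chain, define
$$\tilde g_r=\sum_{s\le r}B_{r,s}\zeta_s,\qquad 
\sigma_r(x)^2=\sum_{s\le r}\sigma(B_{r,s}^\top e_x)^2.$$
Then $\tilde g_r=g_r$ if no coordinate has been clipped before step $r$. Also $\sigma_1(x)=\sqrt{q_x/m}$.

The noises are martingale differences satisfying (6), whether or not clipping occurs. Therefore
$$\mathbb E\tilde g_r(x)^2\ge\sigma_r(x)^2,\qquad 
\mathbb E\exp\!\Big(\pm\frac{\tilde g_r(x)}{2\sigma_r(x)}\Big)\le e^{1/2}.$$
The second bound implies that the fourth moment is $O(\sigma_r(x)^4)$. By the Markov and Paley–Zygmund inequalities, there is an absolute constant $c_0>0$ such that
$$\Pr\big(|\tilde g_r(x)|>L\sigma_r(x)\big)\le4e^{-L/2},\qquad
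\Pr\big(|\tilde g_r(x)|\ge\tfrac12\sigma_r(x)\big)\ge c_0. \tag{7}$$
In the same way, $\Pr(|\zeta_t(x)|>L\sigma_1(x))\le4e^{-L/2}$.

Call stage $t$ *good* if, for every $x$ and every chain of that stage,
$$D_t(x)\ge L\sigma_t(x),\qquad |\zeta_t(x)|\le L\sigma_1(x). \tag{8}$$
Suppose the earlier stages are good. A first clipping at step $r<t$ requires $|\tilde g_r(x)|>D_r(x)\ge L\sigma_r(x)$ for some $x$. If no chain is clipped, the first inequality in (8) can fail at $x$ only if all $L$ chains have $|\tilde g_t(x)|<\sigma_t(x)/2$.

By (7), stage $t$ thus fails to be good with probability at most
$$|V|\big(4L^2e^{-L/2}+(1-c_0)^L\big).$$
For large $c_1$, all stages are good with probability at least $3/4$. Together with Step 1, the probability is at least $9/16$. We work on this event from now on.

***Step 4: the normalizers bound the form.*** Take $\kappa,y_L,y_1$ from Lemma 3, so that $y_1=B_{L,1}^\top y_L$. The triangle inequality, (8) and Cauchy–Schwarz give
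$$\sigma(y_1)\le\sum_x|y_L(x)|\,\sigma_L(x)
\le\frac1L\sum_x|y_L(x)|\,D_L(x)
\le\frac{\sqrt{\operatorname{tr}D_L}}{L}.$$
Since $g_1=\zeta_1$, (8) also gives $D_1(x)\le2L^2\sigma_1(x)$. Moreover $\sigma_1(x)\ge1/m$, so $D_1(x)\le2L^2m\,\sigma_1(x)^2$. It follows that
$$\kappa^{2(L-1)}\le\|y_1\|_{D_1}^2\le2L^2m\,\sigma(y_1)^2\le2m\operatorname{tr}D_L.$$

We claim that $\operatorname{tr}D_L\ge\delta$. This is immediate if the trace exceeds one. Otherwise the last display and $4^{L-1}\ge2m$ give $\kappa\le2$. For a pair $v=(f_i,f_j)$ attaining $\|M\|$,
$$2\delta\le v^\top Sv\le\kappa\|v\|_{D_L}^2\le2\operatorname{tr}D_L,$$
which proves the claim.

***Step 5: a recorded pair has large value.*** By construction, $\operatorname{tr}D_L$ is at most $2L$ times the sum of $\|g_t\|_1$ over the final vectors of all $L^2$ chains. Hence some chain has $\|g_t\|_1\ge\delta/(2L^3)$. By (8),
$$\|\zeta_t\|_1\le L\sum_x\sqrt{q_x/m}\le L\sqrt{12X/m}\le\frac{\delta}{4L^3}.$$
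Its recorded vectors therefore satisfy
$$w^\top Sv\ge\|g_t\|_1-\|\zeta_t\|_1\ge\frac{\delta}{4L^3}.$$
The left side is the sum of the values of the two pairs recorded for this chain. One of them has value at least $\delta/(8L^3)$. ∎

### B.3 Proof of Theorem 3

Put
$$\delta=\frac{\eta}{2X^{(N-2)/2}},\qquad \gamma=\frac{\delta}{8L^3},$$
with $L$ as in Lemma 4. The protocol has four phases.

**Finding candidates.** Process every pattern. If $|U|\ge2$, let $i,j$ be its first two agents. Each other member $l$ privately draws a function $\xi_l$ with independent uniform signs as values. Then $i$ and $j$ run Lemma 4.

Suppose the pattern is large, and let $f^*$ maximize $F_\omega$. The variable
$$Z=F_\omega\big(f_i^*,f_j^*,(\xi_l)_l\big)$$
is a multilinear polynomial of degree at most $N-2$ in independent signs. It has at most $X^{N-2}$ coefficients. Their absolute values sum to at least $\eta$, as substituting $\xi_l=f_l^*$ shows. Hence
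$$\mathbb EZ^2\ge\eta^2/X^{N-2}=4\delta^2.$$
Hypercontractivity gives $\mathbb EZ^4\le9^{N-2}(\mathbb EZ^2)^2$. By Paley–Zygmund, $\|M\|\ge|Z|\ge\delta$ with probability at least $9^{-N}$. So with probability at least $9^{-N}/2$, the list contains a tuple with $F_\omega\ge\gamma$.

If $|U|=1$, the agent averages $\lceil64X/\delta^2\rceil$ private probes and takes coordinatewise signs. By (5), the expected $\ell_1$ error of the average is at most $\delta/8$. With probability at least $1/2$ the error is at most $\delta/4$. For a large pattern, the candidate then has value at least $\|F_\omega\|-\delta/2\ge\gamma$.

Repeat these trials a sufficiently large constant number of times. With probability at least $0.9$, every large pattern has a candidate of value at least $\gamma$. This phase takes $\widetilde O(X/\delta^2)$ episodes.

**Agreeing on channels.** Estimate every candidate's value within $\gamma/4$ using $\widetilde O(\gamma^{-2})$ public probes. For each pattern, accept the first candidate whose estimate is at least $3\gamma/4$, if there is one. All agents see the same estimates and make the same choices. Let $W$ be the set of agents that belong to an accepted pattern.

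When the estimates are accurate and the first phase has succeeded, $W$ satisfies the hypothesis of Lemma 2. Every accepted candidate then has value at least $\gamma/2$.

An agent $i\in W$ can now broadcast a bit through its first accepted pattern. It uses $f_i$ or $-f_i$, while the other members keep their functions. Everyone decodes the sign of the average of $\widetilde O(\gamma^{-2})$ public probes. By Hoeffding's inequality, logarithmic factors suffice to make all the estimates and all the transmissions below correct with probability at least $0.9$.

**Sharing data.** Play $n_0=O(X/\varepsilon^2)$ fresh uniform episodes. Each agent in $W$ broadcasts its final history and last action from each episode. This takes $O(n_0\log X)$ bits, and hence $\widetilde O(n_0/\delta^2)$ further episodes.

**Selecting the policy.** There are at most $A^{NX}$ deterministic policy tuples for $W$. The value of such a tuple, with the remaining agents uniform, is
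$$\mathbb E_0\Big[R\prod_{i\in W}\rho_i\Big].$$
The integrand lies in $[0,A^{NH}]$ and can be computed from the shared data. With probability at least $0.9$, all the empirical means are accurate within $\varepsilon/4$.

The agents in $W$ select the empirical maximizer, breaking ties in a fixed order. The others output uniform play. A randomized policy is a mixture of deterministic ones, so the output is within $\varepsilon/2$ of the best policy that is uniform outside $W$. By Lemma 2, it is $\varepsilon$-optimal.

The total failure probability is at most $0.3$. The number of episodes is
$$\widetilde O\Big(\frac{X}{\delta^2}+\frac{X}{\varepsilon^2\delta^2}\Big)=\widetilde O\Big(\frac{X^{N-1}}{\varepsilon^4}\Big).\qquad∎$$

## C Proof of Corollary 1

The instances (1) embed into any fixed $A$ and $H$. Map the first action onto a sign, and let later steps have blank observations and no effect. This multiplies the number of histories by at most $HA^H$, and a protocol for the embedded instances yields one for the original instances. It therefore suffices to prove the lower bounds for $A=2$ and $H=1$.

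With a communication channel, run the last two phases of Appendix B.3 with $W=[N]$. This uses $O(X)$ episodes and $O(X\log X)$ bits.

For the centralized lower bound, draw $u$ uniformly in (1). Let $P$ be the joint law of $u$ and the whole run, and let $Q$ be the corresponding law with fair returns. The chain rule gives $\mathrm{KL}(P\|Q)\le n\lambda^2$. Under $Q$ the output is independent of $u$, so $Q(\mathcal E)\le2e^{-X/8}$ by Hoeffding's inequality. Data processing gives
$$P(\mathcal E)\log\frac1{Q(\mathcal E)}\le n\lambda^2+\log2.$$
Thus $P(\mathcal E)\ge2/3$ forces $n=\Omega(X)$, and $n^*(\infty)=\Theta(X)$.

Theorem 1 gives $n^*(C)=\Omega(X^{N-1}/(C+1)^{N-2})$ when $X\ge161N(C+N)$. For the remaining $C\le X$ we have $C=\Theta(X)$, and the same bound follows from the centralized one. For $N\ge3$, this bound is $\widetilde O(X)$ only if $C=\widetilde\Omega(X)$. Finally, taking $C=0$ and applying Theorem 3 gives $n^*(0)=\widetilde\Theta(X^{N-1})$. ∎
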